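# How Homophily Speeds Up Rational Learning in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homophily slows down agents who repeatedly average their neighbors' beliefs. We show that it can have the opposite effect on Bayesian agents, and we measure the effect. Agents receive independent Gaussian signals and repeatedly announce posterior means on a multi-type random network. Each has a prescribed number of friends of each type; these numbers are large, comparable, and fixed as the population $n$ grows. With two types whose degrees differ substantially, the time needed to attain nearly the full-information precision is, up to a small explicit error,
$$\frac{2\log n}{\log|\lambda_2|}-\frac{\log n}{\log\lambda_1},$$
where $\lambda_1,\lambda_2$ are the eigenvalues of the matrix of friend counts. We prove this formula whenever it is below $3/2$ times the broadcast time by a fixed margin, which covers every fixed positive level of homophily. Without homophily, learning takes at least nearly $3/2$ times the broadcast time. For any number of types, we bound the delay in terms of one spectral statistic. The proofs rest on a representative agent theorem for Bayesian updating that remains valid after information has circled the network.

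Keywords: networks, Bayesian learning, homophily, random graphs, speed of learning

JEL Classification Numbers: D83, D85

## 1 Introduction

Does segregation slow learning because of the shape of the network, or because people process what they hear naively? Would a society of fully rational agents also be better off if it were integrated?

Golub and Jackson (2008, 2012) showed that the effect of homophily, the tendency to link to one's own type, depends on how people communicate. Broadcast is governed by link density, and repeated averaging by homophily. They motivate averaging as the first step of Bayesian updating with Gaussian signals, which agents keep repeating because the later steps are too complicated. We study agents who carry out the later steps correctly.

That process aggregates all information eventually. DeMarzo, Vayanos and Zwiebel (2003) show that $n^2$ rounds suffice. Mossel, Olsman and Tamuz (2016) obtain a bound of $2n$ times the diameter, and show that the diameter itself suffices on trees and distance-transitive graphs. Li and Tan (2020) treat tree-like unions of cliques. For a sparse random network these results place the learning time between orders $\log n$ and $n\log n$, which is too coarse to reveal an effect of homophily. Rates are known in other models, such as those with fresh signals and discrete actions (Huang, Strack and Tamuz, 2024) or with one pass through an acyclic network (Bateni et al., 2026).

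We work with multi-type random networks in which the numbers of friends of each type are prescribed, comparable, and large but fixed. Suppose that one of two groups has substantially more friends per person than the other. With any fixed level of homophily, rational agents learn in a time close to that of a broadcast, and we compute the remaining delay. With no homophily they need at least about 50 percent longer. For two groups of equal size, replacing links across groups by links within groups keeps every degree fixed, slows averaging, and speeds up rational learning.

**Table 1.** The effect of homophily on speed. The first two rows are due to Golub and Jackson. The last two hold under the assumptions of Section 3.

| Process | Effect |
|---|:-:|
| Shortest paths | 0 |
| Linear updating and random walk | ↓ |
| Bayesian updating, equal degrees (Theorem 2) | 0 |
| Bayesian updating, two equal-sized groups with unequal degrees (Corollary 1) | ↑ |

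Informally, signals of the better connected group travel along more paths, so even rational announcements come to overweight that group. To undo this, an agent needs friends whose announcements mix the groups in different proportions. In an integrated society all her friends report almost the same mixture. Homophily keeps the mixtures apart. Thus the persistent differences that delay an averaging consensus are the ones that let a Bayesian separate her sources.

A related idea appears in Dasaratha, Golub and Hak (2023), where diverse signal precisions help agents filter out old information about a changing state. Homophily can also help in Lobel and Sadler (2016) and Aybas and Jackson (2026), because similar agents have similar payoffs. Here all agents have the same objective and the same signal precision.

### Conceptual Outline

Section 2 gives the model and Section 3 the results on learning times. Section 4 states the two tools behind them. The first replaces the network by a tree with one representative agent per type. The second describes those agents' information by a recursion on small matrices. Section 5 records what remains open, and the appendix contains the proofs.

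## 2 The Model: Networks and Processes

### 2.1 Multi-Type Random Networks

There are $n$ agents, divided into types $N_1,\dots,N_m$ of sizes $n_1,\dots,n_m$. Let $M$ be an $m$-by-$m$ matrix of positive integers with $n_kM_{kl}=n_lM_{lk}$ and $n_kM_{kk}$ even. The network, with adjacency matrix $A$, is uniform among the simple graphs in which each agent of type $k$ has exactly $M_{kl}$ neighbors of type $l$. Her degree is $d_k=\sum_lM_{kl}$. This is the equitable random graph of Newman and Martin (2014). It prescribes the friend counts, whereas the model of Golub and Jackson prescribes their expectations.

Throughout, we assume that
$$\kappa d\le M_{kl}\le d\qquad\text{for all }k,l,\tag{1}$$
where $\kappa>0$ is fixed and $d$ measures density. We hold $M$ fixed and let $n\to\infty$. "With high probability" refers to this limit.

Let $E\subset\mathbb R^n$ be the space of vectors that are constant on each type, and let $\mathbf 1$ be the vector of ones. On $E$, the symmetric matrix $A$ acts as $M$. So $M$ has orthogonal eigenspaces in $E$ and real eigenvalues $\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_m|$.

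### 2.2 Bayesian Updating

Agents have a flat prior on a state $\theta\in\mathbb R$, and the network is common knowledge. Agent $i$ observes $S_i$, equal to $\theta$ plus an independent standard normal error. At each time $t=0,1,\dots$ she announces her posterior mean given $S_i$ and all earlier announcements of her neighbors.

Let $\delta_i$ be the $i$th unit vector, and let $|\cdot|$ be the Euclidean norm. Define
$$V_i(0)=\operatorname{span}\{\delta_i\},\qquad V_i(t+1)=V_i(t)+\operatorname{span}\{w_j(t):j\sim i\},$$
where $w_i(t)$ is the orthogonal projection of $\mathbf 1$ on $V_i(t)$. By Gaussian least squares, agent $i$ announces $\langle w_i(t),S\rangle/\tau_i(t)$, and her posterior precision is
$$\tau_i(t)=|w_i(t)|^2=n-|\mathbf 1-w_i(t)|^2.$$
Observing every signal would give precision $n$.

### 2.3 Learning Time and Homophily

**Definition 1.** The *learning time* to $\varepsilon\in(0,1)$ is
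$$\mathrm{LT}(\varepsilon)=\min\Big\{t:\frac1n\sum_i\tau_i(t)\ge(1-\varepsilon)n\Big\}.$$
The *broadcast time* is $\mathrm{BT}=\log n/\log\lambda_1$.

At most a constant times $\lambda_1^t$ agents lie within distance $t$ of any agent. Hence $\mathrm{LT}(\varepsilon)\ge\mathrm{BT}-O(1)$, and this would hold even if agents could relay raw signals.

The speed of averaging is governed by the second eigenvalue of $Q_{kl}=M_{kl}/d_k$, the *spectral homophily* of Golub and Jackson (2012). Rational learning calls for a different statistic.

**Definition 2.** The *persistence* $h(M)$ is the least value of $|\lambda|/\lambda_1$ among the eigenvalues $\lambda$ of $M$ whose eigenspace is not orthogonal to $\mathbf 1$.

If all degrees are equal, then $h=1$. With two types of different degrees,
$$h=\frac{|\lambda_2|}{\lambda_1}=\frac{d_1d_2}{\lambda_1^2}\,|\lambda_2(Q)|.$$
In that case $h=0$ exactly when both types have the same mix of friends.

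## 3 The Speed of Rational Learning

### 3.1 Two Types

Let $\gamma=\log(1/h)/\log\lambda_1$. Put $\Phi(\gamma)=(1+\gamma)/(1-\gamma)$ if $\gamma<1$, and $\Phi(\gamma)=\infty$ otherwise.

**Theorem 1.** *Fix $\kappa>0$ and $\Lambda\in(1,3/2)$. There is $\varepsilon_0>0$ such that for each $\varepsilon\in(0,\varepsilon_0)$ the following holds when $d\ge d_0(\kappa,\Lambda,\varepsilon)$. If $m=2$, (1) holds, and $|d_1-d_2|\ge\kappa d$, then with high probability*
$$\left|\min\Big\{\frac{\mathrm{LT}(\varepsilon)}{\mathrm{BT}},\Lambda\Big\}-\min\{\Phi(\gamma),\Lambda\}\right|\le d^{-1/4}.$$

The product $\Phi(\gamma)\mathrm{BT}$ is the formula in the abstract. For fixed $h>0$ and large $d$, the relative delay $\Phi(\gamma)-1$ is about $2\log(1/h)/\log d$, which is much larger than the error term. As $h$ falls to $d^{-1/5}$, the delay rises to about one half.

The next result rewires links while keeping all degrees fixed. Take two groups of equal size and distinct $p_1,p_2\in(0,1]$, and let
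$$M(x)=d\begin{pmatrix}p_1-x&x\\x&p_2-x\end{pmatrix},\qquad 0<x\le x_0=\frac{p_1p_2}{p_1+p_2}.$$
Spectral homophily equals $1-x/x_0$. Here and below we consider only parameters that give integer entries.

**Corollary 1.** *Fix $0<x<x'\le x_0$. For small enough $\varepsilon$ and then large enough $d$, the following holds with high probability. Compared with $M(x')$, the more homophilous network $M(x)$ has an averaging matrix whose second eigenvalue is strictly larger in magnitude. It has strictly smaller $\mathrm{LT}(\varepsilon)$ and strictly smaller $\mathrm{LT}(\varepsilon)/\mathrm{BT}$.*

### 3.2 Many Types

**Theorem 2.** *Let $M=dP$, where $P$ is a fixed $m$-by-$m$ matrix with entries in $(0,1]$, and let $h$ be its persistence. For $\varepsilon\in(0,\varepsilon_0(P))$, $\delta>0$ and $d\ge d_0(P,\varepsilon,\delta)$, the following hold with high probability.*

*(a) If $h>0$, then*
$$\frac{2\log(1/h)-\delta}{\log d}\le\frac{\mathrm{LT}(\varepsilon)}{\mathrm{BT}}-1\le\frac{4m\log(1/h)+\delta}{\log d}.$$

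*(b) If $h=0$, then $\mathrm{LT}(\varepsilon)\ge(3/2-\delta)\mathrm{BT}$.*

So rational learning approaches the speed of broadcast as density grows if and only if $h>0$. This condition holds whenever most of each agent's friends are of her own type, since $P$ is then nonsingular. It fails when degrees differ and every type has the same mix of friends. With symmetric islands $h=1$, and homophily has no effect at this order.

### 3.3 Discussion

Averaging is held up by the strongest division in society, which gives the second eigenvalue of $Q$. Rational learning is held up by the weakest division that matters for weighting the groups correctly.

Informally, the formula describes two waves. In the first, precision grows like $\lambda_1^t$ until time $\mathrm{BT}$, but the groups receive the wrong weights. The precision available from contrasting the two kinds of friends grows only like $(\lambda_2^2/\lambda_1)^t$, a ratio familiar from Kesten and Stigum (1966). At time $t_2=\log n/\log|\lambda_2|$, this contrast becomes the main reason for revising a belief. From then on it is passed along and grows at rate $\lambda_1$. It reaches order $n$ after another $t_2-\mathrm{BT}$ rounds.

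## 4 Relating Learning Times, Information Matrices, and Homophily

From now on $d$ is large and $\omega=d^{-1/2}$. Positive constants $c,C$ depend only on $m$ and $\kappa$, and $\asymp$ denotes comparison up to such constants. Constants $c_d,C_d$ and the terms $O(\cdot),o(\cdot)$ may also depend on $M$ and $\varepsilon$. By (1), $n_k\asymp n$, $\lambda_1\asymp d$, and the Perron vector of $M$ has comparable entries. Matrix inequalities are in the positive semidefinite order, and $G[z]$ means $\langle z,Gz\rangle$.

### 4.1 A Representative Agent Theorem

Let $\mathbb T$ be the infinite tree in which each vertex of type $k$ has $M_{kl}$ neighbors of type $l$. For a finitely supported function $\psi$ on $\mathbb T$, let $\|\psi\|$ be its $\ell^2$ norm. Let $\mu\psi\in E$ take the value $n_k^{-1}\sum_{u\text{ of type }k}\psi(u)$ on $N_k$.

The *tree economy* is defined by
$$\mathcal V_i(0)=\operatorname{span}\{\delta_i\},\qquad\mathcal V_i(t+1)=\mathcal V_i(t)+\operatorname{span}\{\phi_j(t):j\sim i\},$$
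where $\phi_i(t)$ minimizes $|\mathbf 1-\mu\psi|^2+\|\psi\|^2$ over $\psi\in\mathcal V_i(t)$. The first term penalizes wrong weights on groups, and the second represents uneven weights within groups. The minimum depends only on the type $k$ of $i$. We call it the *loss* $L_k(t)$.

**Theorem 3.** *Fix $m$, $\kappa$ and $\Lambda\in(1,3/2)$. If (1) holds and $d\ge d_0(m,\kappa,\Lambda)$, then with high probability*
$$\max_{t\le\Lambda\,\mathrm{BT}}\ \frac1n\sum_k\sum_{i\in N_k}\big|n-\tau_i(t)-L_k(t)\big|=o(n).$$

### 4.2 Information Matrices

For $i$ of type $k$, define the *information matrix* $G_k(t)$ on $E$ by
$$G_k(t)[z]=\max_{0\ne\psi\in\mathcal V_i(t)}\frac{\langle z,\mu\psi\rangle^2}{\|\psi\|^2}.$$
Equivalently, $G=\mu\mu^*$ with $\mu$ restricted to $\mathcal V_i(t)$. Suppressing $k$ and $t$, put
$$a=\mu\phi,\qquad\rho=\mathbf 1-a,\qquad\nu=\|\phi\|^2,\qquad\hat\phi=\phi/\sqrt\nu,\qquad v=\mu\hat\phi.$$
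The first-order condition is
$$\langle\phi,\psi\rangle=\langle\rho,\mu\psi\rangle\qquad(\psi\in\mathcal V_i(t)).\tag{2}$$
Taking $\psi=\delta_i$ shows that $\phi\neq0$. Condition (2) also gives
$$\rho=(I+G)^{-1}\mathbf 1,\qquad a=G\rho,\qquad\nu=G[\rho]=\langle\rho,a\rangle,\qquad L=\langle\mathbf 1,\rho\rangle.\tag{3}$$
In particular $|\rho|^2$, $|a|^2$ and $\nu$ are at most $n$. Finally, let
$$F_k(t)=\sum_{s\le t}v_k(s)v_k(s)^{\mathsf T},\qquad F(t)=\sum_kF_k(t).$$

**Proposition 1.** *For every $t\ge0$ and every type $k$,*
$$G_k(t+1)=(1\pm C\omega)\sum_lM_{kl}F_l(t)\qquad\text{and}\qquad F_k(t)\le(1+C\omega)G_k(t).$$

Thus each announcement reveals a rank-one piece of the speaker's information, and listeners add up the pieces. Unless different types reveal different pieces, information grows quickly in only one direction at a time.

## 5 Concluding Remarks

The sign of the effect of homophily depends on how agents reason. On the networks of Corollary 1, integration makes averaging agents agree sooner and Bayesian agents learn later.

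Three questions remain open. First, Theorem 3 stops short of $\frac32\mathrm{BT}$, so for very weak or absent homophily we prove only a lower bound. Second, with many types the bounds in Theorem 2(a) differ by a factor of $2m$. Third, the proofs use exact friend counts and large $d$. They do not cover independent links, where degrees also vary within types.

## References

Aybas, Y. C., and M. O. Jackson (2026): "Social Learning with Endogenous Information and the Countervailing Effects of Homophily," arXiv:2602.00934.

Bateni, M., Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, and S. Taherijam (2026): "Optimal Rates for Agentic Networked Information Aggregation," arXiv:2609.05318.

Bauerschmidt, R., J. Huang, and H.-T. Yau (2019): "Local Kesten–McKay Law for Random Regular Graphs," *Communications in Mathematical Physics*, 369.

Cook, N., L. Goldstein, and T. Johnson (2018): "Size Biased Couplings and the Spectral Gap for Random Regular Graphs," *Annals of Probability*, 46; arXiv:1510.06013.

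Dasaratha, K., B. Golub, and N. Hak (2023): "Learning from Neighbours about a Changing State," *Review of Economic Studies*, 90.

DeMarzo, P., D. Vayanos, and J. Zwiebel (2003): "Persuasion Bias, Social Influence, and Unidimensional Opinions," *Quarterly Journal of Economics*, 118.

Golub, B., and M. O. Jackson (2008): "How Homophily Affects Learning and Diffusion in Networks," arXiv:0811.4013.

Golub, B., and M. O. Jackson (2012): "How Homophily Affects the Speed of Learning and Best-Response Dynamics," *Quarterly Journal of Economics*, 127.

Huang, W., P. Strack, and O. Tamuz (2024): "Learning in Repeated Interactions on Networks," *Econometrica*, 92.

Kesten, H., and B. P. Stigum (1966): "Additional Limit Theorems for Indecomposable Multidimensional Galton–Watson Processes," *Annals of Mathematical Statistics*, 37.

Li, W., and X. Tan (2020): "Locally Bayesian Learning in Networks," *Theoretical Economics*, 15.

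Lobel, I., and E. Sadler (2016): "Preferences, Homophily, and Social Learning," *Operations Research*, 64.

Mossel, E., N. Olsman, and O. Tamuz (2016): "Efficient Bayesian Learning in Social Networks with Gaussian Estimators," *Allerton Conference*; arXiv:1002.0747.

Newman, M. E. J., and T. Martin (2014): "Equitable Random Graphs," *Physical Review E*, 90.

Wormald, N. C. (1999): "Models of Random Regular Graphs," in *Surveys in Combinatorics*.

Zhu, Y. (2023): "On the Second Eigenvalue of Random Bipartite Biregular Graphs," *Journal of Theoretical Probability*, 36; arXiv:2005.08103.

## Appendix: Proofs

### A.1 The Tree Economy

Write $N[i]$ for $i$ together with her neighbors. A function on $\mathbb T$ is *radial about $i$* if its value at $u$ depends only on the sequence of types along the path from $i$ to $u$. Type-preserving automorphisms preserve the tree economy, so every element of
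$$U_i(t)=\operatorname{span}\{\phi_i(s):s\le t\}\subset\mathcal V_i(t)$$
is radial about $i$.

An edge $ij$ splits $\mathbb T$ into an $i$-side and a $j$-side. If $\psi$ is radial about $i$, its restriction to the $j$-side has norm at most $C\omega\|\psi\|$, because at least $\kappa d$ branches carry copies of that restriction.

**Lemma 1.**

*(a) If $\psi_j$ is radial about $j$ for each $j\in N[i]$, then $\|\sum_j\psi_j\|^2\le C\sum_j\|\psi_j\|^2$.*

*(b) $\|\sum_sc_s\hat\phi_i(s)\|^2=(1\pm C\omega)\sum_sc_s^2$.*

*(c) The space $\mathcal V_i(t+1)$ has dimension $1+(t+1)\deg i$. Each $\psi$ in it can be written as $\sum_{j\in N[i]}\sum_{s\le t}c_{js}\hat\phi_j(s)$ with*
$$\sum_{j\sim i}\sum_sc_{js}^2\le(1+C\omega)\|\psi\|^2,\qquad\sum_sc_{is}^2\le C\|\psi\|^2.$$

**Proof.** (a) For $j\sim i$, the parts of the $\psi_j$ on their own sides have disjoint supports. The remaining parts have total norm at most $C\omega\sum_j\|\psi_j\|\le C(\sum_j\|\psi_j\|^2)^{1/2}$.

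(b) The argument is analogous to orthogonality in the conjugate gradient method. Let $\iota$ be an involutive automorphism exchanging $i$ with a neighbor $j$ of the same type. On functions radial about $i$, the symmetric form $\langle\psi,\psi'-\iota\psi'\rangle$ differs from $\langle\psi,\psi'\rangle$ by at most $C\omega\|\psi\|\|\psi'\|$. For $s<t$, the function $\phi_i(s)-\iota\phi_i(s)=\phi_i(s)-\phi_j(s)$ lies in $\mathcal V_i(t)\cap\ker\mu$. By (2) it is orthogonal to $\phi_i(t)$. So the $\phi_i(s)$ are pairwise orthogonal for this form, which proves (b).

(c) Fix $j\sim i$. By induction on $t$, if $u$ is on the $j$-side, then every element of $\mathcal V_u(t)$ agrees on the $i$-side with an element of $U_i(t)$. Indeed, each neighbor of $u$ is either $i$ or on the $j$-side. This gives a linear map $R_j:U_j(t)\to U_i(t)$ with $R_jf=f$ on the $i$-side. Symmetrically, there is $R_j':U_i(t)\to U_j(t)$ with $R_j'f=f$ on the $j$-side. By radiality both maps are well defined and have norm at most $C\omega$.

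Given $f\in U_j(t)$, let $f'=(I-R_j'R_j)^{-1}f$. Then $f'-R_jf'\in\mathcal V_i(t+1)$ equals $f$ on the $j$-side and vanishes elsewhere. Moreover $\|f'\|=(1\pm C\omega)\|f'-R_jf'\|$. By (b), these restrictions and $\delta_i$ span a space of dimension $1+(t+1)\deg i$. That is the number of generators of $\mathcal V_i(t+1)$, so they span all of it.

Thus $\psi=\alpha\delta_i+\sum_{j\sim i}(f_j'-R_jf_j')$, with disjointly supported terms. Hence $\sum_j\|f_j'\|^2\le(1+C\omega)\|\psi\|^2$, and $\alpha\delta_i-\sum_jR_jf_j'\in U_i(t)$ has norm at most $C\|\psi\|$. Now apply (b). ∎

**Proof of Proposition 1.** Fix $z\in E$ and put $H=\sum_lM_{kl}F_l(t)[z]$, so that $F_k(t)[z]\le C\omega^2H$. Lemma 1(c) and Cauchy–Schwarz give $|\langle z,\mu\psi\rangle|\le(1+C\omega)\sqrt H\|\psi\|$ on $\mathcal V_i(t+1)$.

Conversely, for $j\in N[i]$ let $f_j=\sum_{s\le t}\langle z,\mu\hat\phi_j(s)\rangle\hat\phi_j(s)$, and let $\psi=\sum_{j\sim i}(f_j-R_jf_j)$. Disjointness of supports gives $\|\psi\|^2\le(1+C\omega)H$. Also $\sum_{j\sim i}\langle z,\mu f_j\rangle=H$. The function $\sum_jR_jf_j\in U_i(t)$ has norm at most $C\sqrt H$, so it changes $\langle z,\mu\psi\rangle$ by at most $C(F_k(t)[z]H)^{1/2}\le C\omega H$. This proves the first claim. Testing $G_k(t)$ with $f_i$ proves the second. ∎

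Set $\lambda_\pm=\lambda_1\pm C_*\sqrt d$, where $C_*=C_*(m,\kappa)$ is sufficiently large. Proposition 1 implies
$$G_k(t+1)\asymp dF(t),\qquad cF(t)\le G_k(t)\le G_k(t+1)\quad(t\ge1),\tag{4}$$
where the first relation also holds at $t=0$. It also gives $G_k(t+1)\le(1+C\omega)\sum_lM_{kl}G_l(t)$, and hence
$$G_k(t)\le C\lambda_+^{t-s}F(s)\qquad(t>s).\tag{5}$$

Let $b(t)$ be the largest size of a ball of radius $t$ in $\mathbb T$. All such balls have size $\asymp b(t)$. Also $b(t+1)\asymp d\,b(t)$ and $b(t)\le C\lambda_1^t$. By Cauchy–Schwarz,
$$|\mu\psi|^2\le C\frac{\#\operatorname{supp}\psi}{n}\|\psi\|^2,\qquad\text{so}\qquad\|G_k(t)\|\le C\lambda_1^t/n.\tag{6}$$
Let $t_0$ be the last time with $b(t_0)\le n/d$. Then $b(t_0)\ge cn/d^2$ and $\mathrm{BT}-O(1)\le t_0\le\frac32\mathrm{BT}$.

**Lemma 2.** *Let $B_i(t)$ be the indicator of the ball of radius $t$ about $i$. For $t\le t_0$ we have $\|\phi_i(t)-B_i(t)\|\le Cb(t)/\sqrt n$, and hence $\nu_k(t)\asymp b(t)$.*

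**Proof.** On $\mathcal V_i(t)$ the objective equals $\|\psi-B_i(t)\|^2+|\mu\psi|^2$ plus a constant. For $t\le1$ we may test it with $B_i(t)$ itself. For $t\ge1$,
$$B_i(t+1)=\sum_{j\sim i}B_j(t)-(\deg i-1)B_i(t-1).$$
Test the objective at time $t+1$ with the same combination of the $\phi$'s. With $y(t)=\max_i\|\phi_i(t)-B_i(t)\|$, Lemma 1(a) and (6) give
$$y(t+1)\le C\sqrt d\,y(t)+Cd\,y(t-1)+Cb(t+1)/\sqrt n.$$
Since $b(t+1)\ge cd\,b(t)$ and $d$ is large, the claim follows by induction. ∎

### A.2 Inner Products in the Random Network

Let $\Pi$ be the orthogonal projection on $E$. Let $A_{kl}$ be the block of $A$ between types $k$ and $l$, extended by zeros. Let $\mathcal G$ be the event that $\|A_{kl}(I-\Pi)\|\le C_0\sqrt d$ for all $k,l$.

We use two published results, each with an absolute constant $C_0$. A uniform simple regular graph of fixed degree $p$ has all nontrivial eigenvalues at most $C_0\sqrt p$ in magnitude (Cook, Goldstein and Johnson, 2018, Theorem 1.1). A uniform biregular bipartite graph with fixed degrees at most $p$ has second singular value at most $C_0\sqrt p$ (Zhu, 2023, Theorem 1.1). When the vertex classes have size of order $n$, each statement fails with probability $O(1/n)$. So $\mathbb P(\mathcal G^c)=O(1/n)$.

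Given an agent $i$, identify the vertices of $\mathbb T$ with the nonbacktracking walks from $i$. Define $J\psi\in\mathbb R^n$ by summing $\psi$ over walks with the same endpoint. Then $\Pi J=\mu$, and we write $J_0=J-\mu$. By radiality, $J\phi_j(s)$ is the same whether the tree is rooted at $j$ or at a neighbor of $j$.

Let $r=\lceil2\,\mathrm{BT}\rceil$. Let $\mathcal X_i$ consist of the functions supported on walks of length at most $r$ that depend only on the first edge and the sequence of types. It contains $\mathcal V_i(r)$. Define
$$\xi_i=\max\big\{|\langle J_0\psi,J_0\psi'\rangle-\langle\psi,\psi'\rangle|:\psi,\psi'\in\mathcal X_i,\ \|\psi\|=\|\psi'\|=1\big\}.$$

**Lemma 3.** *For each $\delta>0$ and all large enough $d$, we have $\sum_i\xi_i^2\le n^\delta$ with high probability.*

**Proof.** We use the pairing model and a switching, both standard tools (Wormald, 1999). Using switchings to compare a random graph with its covering tree is in the spirit of Bauerschmidt, Huang and Yau (2019).

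Give each agent of type $k$ a set of $M_{kl}$ half-edges of *class* $(k,l)$, and pair classes $(k,l)$ and $(l,k)$ uniformly. The result is simple with probability bounded away from zero, and is then distributed as our network. In this proof $\mathcal G$ includes simplicity.

Let $\mathbf S$ be the pairing matrix, and $\mathbf S_{kl}$ its block with rows in class $(k,l)$. Let $\mathbf W$ be the incidence matrix of half-edges and agents, and $\mathbf N=\mathbf W\mathbf W^{\mathsf T}-I$. For a type sequence $\sigma=(k_0,\dots,k_p)$ of length $|\sigma|=p\ge1$, put
$$Y_\sigma=\mathbf S_{k_0k_1}\mathbf N\,\mathbf S_{k_1k_2}\mathbf N\cdots\mathbf N\,\mathbf S_{k_{p-1}k_p}.$$
Its $(x,y)$ entry counts nonbacktracking walks with types $\sigma$ that leave by $x$ and arrive by $y$. Let $\Pi'$ project on vectors that are constant on classes. It commutes with $\mathbf N$ and each $\mathbf S_{kl}$, and $\Pi'\mathbf W=\mathbf W\Pi$. Put $\bar Y_\sigma=Y_\sigma(I-\Pi')$.

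*Step 1: a norm bound.* Expand each $\mathbf N$ as $\mathbf W\mathbf W^{\mathsf T}-I$. A nonzero product of $q$ consecutive blocks of $\mathbf S$ is a block of $\mathbf S$ for odd $q$, and a projection on a class for even $q$. Between $\mathbf W^{\mathsf T}$ and $\mathbf W$ it becomes $A_{kl}$ or $M_{kl}$ times a projection. On $\mathcal G$, its norm on $E^\perp$ is at most $(C\sqrt d)^q$ in both cases. Summing the $2^{p-1}$ terms gives a constant $C_1=C_1(m,\kappa)\ge2m$ such that
$$\|\bar Y_\sigma\|^2\le C_d(C_1d)^{|\sigma|}\quad\text{on }\mathcal G.\tag{7}$$

*Step 2: local entries.* Call $(x,y)$ *local* if both half-edges belong to one agent. Let $f(0)=0$ and
$$f(p)=\max_{1\le|\sigma|\le p}(C_1d)^{-|\sigma|}\,\mathbb E\Big[1_{\mathcal G}\sum_{(x,y)\text{ local}}\bar Y_\sigma(x,y)^2\Big].$$
We claim that
$$f(p)\le C_d\,p^2\big(1+f(\lfloor p/2\rfloor)\big).\tag{8}$$

Fix $|\sigma|=p$ and distinct half-edges $x,y$ at $i$. Choose $y'$ uniformly among the half-edges of the class of $y$ at other agents, and let $i'$ be its agent. Let $\iota$ exchange $y$ and $y'$, and put $\mathbf S'=\iota\mathbf S\iota$. Each of $\mathbf S,\mathbf S'$ is a uniform pairing independent of $y'$. Write $\bar Y'$ for the matrices built from $\mathbf S'$.

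The probability that $\mathbf S'\in\mathcal G$ but $\mathbf S\notin\mathcal G$ is $O(1/n)$. Indeed, $\mathbf S$ must then either be simple and fail the spectral bound, or have a loop or repeated edge at $i$ or $i'$. By (7), this event contributes at most $C_d(C_1d)^p/n$ to the second moment of $\bar Y'_\sigma(x,y)$.

Suppose both pairings lie in $\mathcal G$. The matrix $\iota Y'_\sigma\iota$ is $Y_\sigma$ with each $\mathbf N$ replaced by $\iota\mathbf N\iota$. Telescoping gives
$$\bar Y_\sigma'(x,y)=\bar Y_\sigma(x,y')+\sum_{u=1}^{p-1}\Big(\bar Y_{(k_0,\dots,k_u)}\,(\iota\mathbf N\iota-\mathbf N)\,\iota\,\bar Y'_{(k_u,\dots,k_p)}\Big)(x,y).$$
The middle matrix has bounded entries and is supported on half-edges at $i$ and $i'$. So each summand consists of at most $C_d$ products of two entries. Each entry has one index at $i$ and the other at $i$ or $i'$.

In each product, bound the entry with the longer sequence by (7). Let $q\le p/2$ be the shorter length. If the remaining entry is local at $i$, its second moment on the corresponding event $\mathcal G$ is at most $C_df(q)(C_1d)^q/n$, by symmetry among agents of one type. If it has an index at $i'$, its second moment is at most $C_d(C_1d)^q/n$, by (7) and the uniform choice of $i'$. The same reasoning bounds $\bar Y_\sigma(x,y')$. Summing over $i,x,y$ proves the bound (8) for the off-diagonal entries.

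For $p\le2$, the diagonal of $Y_\sigma$ vanishes, so that of $\bar Y_\sigma$ has entries $O(1/n)$. For $p\ge3$, each nonzero diagonal entry equals $(\mathbf N\bar Y_{\sigma^\circ}\mathbf N)(\mathbf Sx,\mathbf Sx)$, where $\sigma^\circ$ omits both ends of $\sigma$. So the $\ell^2$ norm of the diagonal is at most $md$ times that of $\bar Y_{\sigma^\circ}$, plus $C_d$ times the norm of the off-diagonal local entries of $\bar Y_{\sigma^\circ}$. After normalization the first coefficient is $m/C_1\le1/2$. Iterating completes the proof of (8).

It follows that $f(2r)\le\exp(C_d\log^2r)=n^{o(1)}$.

*Step 3: inner products.* An orthogonal basis of $\mathcal X_i$ consists of $\delta_i$ and the indicators $1_{x,\sigma}$ of walks with first half-edge $x$ and types $\sigma$. It has at most $C_dm^r$ elements, and $\|1_{x,\sigma}\|^2\ge(\kappa d/2)^{|\sigma|-1}$. We have
$$\langle J_01_{x,\sigma},J_01_{y,\sigma'}\rangle=\big(Y_\sigma\mathbf W\mathbf W^{\mathsf T}Y_{\sigma'}^{\mathsf T}(I-\Pi')\big)(x,y).$$
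The matrix $Y_\sigma\mathbf W\mathbf W^{\mathsf T}Y_{\sigma'}^{\mathsf T}$ counts pairs of walks with the same endpoint. Identical pairs occur only if $\sigma=\sigma'$, and contribute $\|1_{x,\sigma}\|^2$ times a class projection.

Group the other pairs by the number $q$ of final steps they share, and delete those steps. The number of ways to restore them depends only on the types and is at most $d^q$. What remains is counted by a matrix $Y$ of length $|\sigma|+|\sigma'|-2q$. If one walk is deleted entirely, this matrix is multiplied on one side by $\mathbf N$ and a class projection.

Multiply this decomposition by $I-\Pi'$ and normalize the basis. Identical pairs give the tree inner product up to $O(1/n)$. For each other term, the expected sum of squares over $i$ on $\mathcal G$ is at most
$$C_d\,d^{2q}\,(C_1d)^{|\sigma|+|\sigma'|-2q}\,(\kappa d/2)^{-|\sigma|-|\sigma'|}f(2r)\le C^rn^{o(1)}.$$
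Similarly, $\langle J_01_{x,\sigma},J_0\delta_i\rangle$ is a sum of local entries of $\bar Y_\sigma$, and $|J_0\delta_i|^2=1-1/n_k$. Bounding the operator norm by the Frobenius norm gives $\mathbb E[1_{\mathcal G}\sum_i\xi_i^2]\le C^rn^{o(1)}$. For large $d$ we have $C^r\le n^{\delta/2}$, and Markov's inequality finishes the proof. ∎

### A.3 The Representative Agent Theorem

**Proof of Theorem 3.** Choose $\delta>0$ with $\Lambda+3\delta<3/2$. Work on the event that $\mathcal G$ holds and $\Xi:=\sum_i\xi_i^2\le n^\delta$. For $j$ of type $l$, define the error
$$e_j(s)=\big(w_j(s)-J\phi_j(s)\big)/\sqrt{\nu_l(s)}.$$
It is supported within distance $s$ of $j$, and $|e_j(0)|=O(1/n)$.

*Step 1: one update.* Fix $i$ of type $k$. Unmarked quantities $\phi,\nu,\rho,G$ refer to $i$ at time $t+1$. For $\psi\in\mathcal V_i(t+1)$, let $c(\psi)$ be the coefficient vector of least norm with $\psi=\sum_{j\in N[i]}\sum_{s\le t}c_{js}(\psi)\hat\phi_j(s)$. It is linear in $\psi$, and $|c(\psi)|\le C\|\psi\|$ by Lemma 1(c). Put
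$$\Delta\psi=\sum_{j,s}c_{js}(\psi)e_j(s),\qquad\tilde J=J+\Delta.$$
The range of $\tilde J$ lies in $V_i(t+1)$.

Suppose $|\tilde J\psi|\ge\|\psi\|/2$ for all $\psi$. Then the range is all of $V_i(t+1)$, by the dimension count in Lemma 1(c). If $\mathcal P$ is the projection on this space, then
$$e_i(t+1)=(I-\mathcal P)\Delta\hat\phi+\mathcal P(\mathbf 1-J\phi)/\sqrt\nu.\tag{9}$$
By (2), $|\langle\mathbf 1-J\phi,J\psi\rangle|=|\langle\phi,\psi\rangle-\langle J_0\phi,J_0\psi\rangle|\le\xi_i\sqrt\nu\|\psi\|$. Testing against the vectors $\tilde J\psi$ therefore gives
$$|\mathcal P(\mathbf 1-J\phi)|^2\le C\xi_i^2\nu+C\sum_{j\in N[i]}\sum_{s\le t}\langle\mathbf 1-J\phi,e_j(s)\rangle^2.\tag{10}$$

*Step 2: times up to $t_0$.* Let $\mathcal E(t)=\sum_j\sum_{s\le t}|e_j(s)|^2$. We show that for $t<t_0$,
$$\mathcal E(t+1)\le C\mathcal E(t)+Cd\,\Xi.\tag{11}$$

First, $\sum_i|\Delta\hat\phi|^2\le C\mathcal E(t)$. By symmetry, the coefficient $c_{js}(\hat\phi)$ for $j\sim i$ depends only on $s$ and the two types, so $\sum_sc_{js}(\hat\phi)^2\le C/d$. For any fixed coordinate of the errors, the vector of its values over $j$ is supported on at most $b(t)\le n/d$ agents. For such a vector $y$ we have $|\Pi y|\le C\omega|y|$, so $|A_{kl}y|\le C\sqrt d\,|y|$ on $\mathcal G$. The factors $d$ and $1/d$ cancel. The terms with $j=i$ are bounded by Cauchy–Schwarz.

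Call $i$ *good* if $\sum_{j\in N[i]}(\xi_j^2+\sum_{s\le t}|e_j(s)|^2)$ is below a small constant. Then (9) and (10) apply. By the support of the errors and Lemma 2,
$$\langle\mathbf 1,e_j(s)\rangle^2/\nu\le b(t)|e_j(s)|^2/\nu\le C|e_j(s)|^2/d.$$
If $\xi_j\le1$, then $J$ has norm at most $C$ on $\mathcal V_j(t+2)$, by (6) and $b(t+2)\le Cn$. Lemma 1(a) and duality then give
$$\sum_{i\in N[j]}\langle J\hat\phi_i(t+1),e_j(s)\rangle^2\le C|e_j(s)|^2.$$
So good agents contribute at most $C\mathcal E(t)+C\Xi$ to $\sum_i|e_i(t+1)|^2$.

There are at most $Cd(\mathcal E(t)+\Xi)$ other agents. For such an $i$, let $B'$ be the indicator of her ball of radius $t+1$ in the network. Since $V_i(t+1)$ is supported in that ball, $w_i(t+1)$ is its closest point to $B'$. Comparing with $\tilde J\phi$ gives
$$|w_i(t+1)-J\phi|\le|\Delta\phi|+2|J\phi-B'|.$$
The network ball is no larger than the tree ball, and $\langle J\phi,B'\rangle=\langle\phi,B_i(t+1)\rangle$. Hence, by Lemma 2 and (6),
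$$|J\phi-B'|^2\le\|\phi-B_i(t+1)\|^2+|\mu\phi|^2+\xi_i\nu\le(C/d+d\xi_i^2)\nu.$$
Summing over these agents proves (11). Thus $\mathcal E(t_0)\le C_dC^{\mathrm{BT}}n^\delta$.

*Step 3: later times.* By (3), $n-L=|a|^2+\nu\le(1+\|G\|)\nu$. The left side is nondecreasing in time, and is at least $cn/d^2$ at $t_0$. So (6) gives
$$\nu_k(t)\ge c_dn^{2-\Lambda}\ge\zeta n\quad\text{for }t_0\le t\le\Lambda\,\mathrm{BT},\qquad\text{where }\zeta=n^{-1/2}.\tag{12}$$
Put $K_t=\zeta I+\sum_kG_k(t)$, and define norms that are nonincreasing in $t$:
$$|y|_t^2=K_t^{-1}[\Pi y]+|y-\Pi y|^2.$$
Let $\mathcal E_j(t)=\sum_{s\le t}|e_j(s)|_t^2$ and $\eta_i^2=\xi_i^2+\sum_{j\in N[i]}\mathcal E_j(t)$.

Suppose $\eta=\eta_i$ is below a small constant. We have $|\Delta\psi|_{t+1}\le C\eta\|\psi\|$, and $K_{t+1}\asymp G+\zeta I$ by (4). Writing $\tilde\mu=\Pi\tilde J$, we obtain
$$\tilde\mu\tilde\mu^*+\zeta I=(1\pm C\eta)(G+\zeta I),\qquad|(I-\Pi)\tilde J\psi|=(1\pm C\eta)\|\psi\|.\tag{13}$$
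So Step 1 applies. Since $\zeta\le1$, (13) and (3) also give
$$n-\tau_i(t+1)=\min_\psi\Big(|\mathbf 1-\tilde\mu\psi|^2+|(I-\Pi)\tilde J\psi|^2\Big)=(1\pm C\eta)L_k(t+1).\tag{14}$$
This argument is valid before $t_0$ as well.

For $t\ge t_0$, we next show that $|e_i(t+1)|_{t+1}\le C\eta$. By (13), $|\tilde J\psi|_{t+1}\le C\|\psi\|\le C|\tilde J\psi|$. Hence $|\mathcal Py|_{t+1}\le C|\mathcal Py|$ for every $y$. By (12), $K_{t+1}[\rho]\le C(\nu+\zeta n)\le C\nu$, so
$$|\langle\mathbf 1-J\phi,y\rangle|=|\langle\rho-J_0\phi,y\rangle|\le C\sqrt\nu\,|y|_{t+1}.$$
Thus (10) bounds the last term of (9) by $C\eta$ in the new norm.

It remains to bound $\mathcal P\Delta\hat\phi$. Write $\Pi\Delta\hat\phi=(\tilde\mu\tilde\mu^*+\zeta I)z$ and put $\chi=\tilde\mu^*z$. By (13), $\|\chi\|^2+\zeta|z|^2\le C\eta^2$. Therefore
$$y:=\Delta\hat\phi-\tilde J\chi=\zeta z+(I-\Pi)(\Delta\hat\phi-\tilde J\chi)$$
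has Euclidean norm at most $C\eta$. So $|\mathcal P\Delta\hat\phi|_{t+1}=|\tilde J\chi+\mathcal Py|_{t+1}\le C\eta$, as required.

It follows that $\min\{1,\mathcal E_i(t+1)\}\le C\min\{1,\eta_i^2\}$, whether or not $\eta_i$ is small. Let $Z(t)=\sum_i\min\{1,\mathcal E_i(t)\}$. Then $Z(t)\le n^{1/2}\mathcal E(t_0)$ for $t\le t_0$, and $Z(t+1)\le CdZ(t)+C\Xi$ afterwards. For $t\le\Lambda\,\mathrm{BT}$ and large $d$, this gives
$$Z(t)\le C_d\,C^{\mathrm{BT}}\,n^{\Lambda-1/2+\delta}\le n^{1-\delta}.$$
Hence $\sum_i\min\{1,\eta_i^2\}=o(n)$, uniformly in $t$. The theorem follows from (14) and Cauchy–Schwarz, since all losses lie in $[0,n]$ and time $0$ is immediate. ∎

### A.4 Solving the Recursion

Call a time *aligned* if, for every type, the unit vectors along $G^{1/2}\rho$ and $G^{1/2}\mathbf 1$ are within $\omega$ of each other. By (3), this holds whenever $\|G\|\le\omega/2$.

Let $D$ be a large constant, fixed before $d$. Call $R\ge d^{3/4}$ *admissible* if it is at distance at least $D\sqrt d$ from the magnitude of every eigenvalue of $M$. It splits $E$ into $E_+\oplus E_-$, spanned by the eigenvectors with $|\lambda|>R$ and $|\lambda|<R$. We write $z=z_++z_-$ accordingly.

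**Lemma 4.** *Suppose times $1,\dots,s$ are aligned and $R$ is admissible. Then:*

*(a) $F(s)[\mathbf 1]\ge c\lambda_-^s$.*

*(b) Every $z\in E$ satisfies $|z_+|\le\frac CD|z|+C\big(n\lambda_+^sR^{-2s}F(s)[z]\big)^{1/2}$.*

*(c) Every $y\in E_-$ equals $z_-$ for some $z$ with $|z_+|\le\frac CD|y|$ and $F(s)[z]\le C(R^2/\lambda_-)^s|z|^2/n$.*

**Proof.** Define $x(t),\beta(t)\in E$ by
$$x_k(t)=\langle z,v_k(t)\rangle\langle\mathbf 1,v_k(t)\rangle,\qquad\beta_k(t)=\langle\mathbf 1,v_k(t)\rangle^2.$$
Then $x(0)=z$, $\beta(0)=\mathbf 1$, and $F_k(t)[z]=\sum_{u\le t}x_k(u)^2/\beta_k(u)$.

Let $t<s$ and $H_k=\sum_lM_{kl}F_l(t)$. The vector $v$ is $G^{1/2}$ applied to the unit vector along $G^{1/2}\rho$. So alignment and Proposition 1 give
$$\Big|x_k(t+1)-\sum_lM_{kl}\sum_{u\le t}x_l(u)\Big|\le C\omega\big(H_k[z]H_k[\mathbf 1]\big)^{1/2}.\tag{15}$$
For $z=\mathbf 1$ this reads $\beta(t+1)=(1\pm C\omega)M\sum_{u\le t}\beta(u)$, entrywise. The terms with $u<t$ make up at most a fraction $C/d$ of the sum. Hence $\beta(t+1)=(1\pm C\omega)M\beta(t)$, and $c\lambda_-^t\le\beta_k(t)\le C\lambda_+^t$ for $t\le s$. This proves (a).

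It also gives $H_k[\mathbf 1]\le(Cd)^{t+1-u}\beta_l(u)$ for $u\le t$. Substituting in (15),
$$|x(t+1)-Mx(t)|\le\sum_{u\le t}(C\sqrt d)^{t+1-u}|x(u)|\le C\sqrt d\,R^tX,\qquad X=\max_{u\le s}\frac{|x(u)|}{R^u}.$$

We now use the standard Lyapunov–Perron argument. Define $X_\pm$ like $X$, with $x_\pm$ in place of $x$. If $X_-$ is attained after time $0$, then $RX_-\le(R-D\sqrt d)X_-+C\sqrt dX$. If $X_+$ is attained before time $s$, then $(R+D\sqrt d)X_+\le RX_++C\sqrt dX$. Therefore
$$X_-\le|z_-|+CX/D,\qquad X_+\le|x_+(s)|/R^s+CX/D.$$
For large $D$ this gives $X\le2|z_-|+2|x_+(s)|/R^s$.

Part (b) follows from $|z_+|\le X_+$ and $|x(s)|^2\le Cn\lambda_+^sF(s)[z]$. For (c), the linear map $z\mapsto(z_-,x_+(s))$ is injective by the bound on $X$, and hence bijective. Take the preimage of $(y,0)$. Then $X\le2|y|$ and $|z_+|\le C|y|/D$. Finally, $F(s)[z]\le C(|y|^2/n)\sum_{u\le s}(R^2/\lambda_-)^u$, and $R^2/\lambda_-\ge2$. ∎

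**Lemma 5.** *In the setting of Lemma 4, suppose $|\mathbf 1_-|^2\ge c_1n$, with $D$ large in terms of $c_1$. Then $L_k(t)\ge c_1n/32$ for every type whenever*
$$s<t\le\frac{\log n+s\log(\lambda_+\lambda_-/R^2)}{\log\lambda_+}-C.$$

**Proof.** Take $z$ from Lemma 4(c) with $y=\mathbf 1_-$. Then $|z|\le2|\mathbf 1_-|$ and $\langle\mathbf 1,z\rangle\ge|\mathbf 1_-|^2/2$. By (5), $G_k(t)[z]\le|z|^2$ in the stated range. By (3) and Cauchy–Schwarz, $L_k(t)\ge\langle\mathbf 1,z\rangle^2/(|z|^2+G_k(t)[z])$. ∎

**Lemma 6.** *For every $t$, $\det F(t+1)\ge cd\det F(t)$. Moreover, suppose $0<g\le1$ and $\nu_k(t)\ge gn$ for all $k$ and all $s<t\le u$. Then*
$$(cd)^{u-s}\le\big(1+md(u-s)/g^2\big)^m.$$

**Proof.** Note that $F(0)$ is positive definite. Let $v,\rho,\nu$ belong to any type at time $t+1$. Let $F'=F+\alpha I$, where $0\le\alpha n\le\nu/d$. By (3) and (4), $F'(t)[\rho]\le C\nu/d$, so
$$F'(t)^{-1}[v]\ge\frac{\langle v,\rho\rangle^2}{F'(t)[\rho]}\ge cd.$$
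Since $F'(t+1)\ge F'(t)+vv^{\mathsf T}$, the determinant grows by a factor of at least $cd$. Taking $\alpha=0$ proves the first claim.

For the second, take $\alpha=g/d$. Each new $v$ has $|v|^2\le n/\nu\le1/g$. Hence $F'(u)\le(1+md(u-s)/g^2)F'(s)$, and we compare determinants. ∎

### A.5 Proofs of the Main Results

Call $t\ge1$ *unfinished* if $\max_kL_k(t)>\varepsilon n/2$. By (3) and (4), at an unfinished time
$$L_k(t)\ge c\varepsilon n\quad\text{and}\quad|\rho_k(t)|^2\ge c\varepsilon^2n\qquad\text{for all }k.\tag{16}$$
Losses are nonincreasing and precisions nondecreasing in time. Consider any $t$ within the range of Theorem 3, which we apply with a horizon slightly longer than needed. With high probability, $\mathrm{LT}(\varepsilon)\le t$ if $t$ is not unfinished, and $\mathrm{LT}(\varepsilon)>t$ if $\min_kL_k(t)\ge2\varepsilon n$. So it suffices to study the losses. In each use of Lemma 5 we take $\varepsilon_0=c_1/64$.

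**Proof of Theorem 2.** By (6), all times up to some $s=\mathrm{BT}-O(1)$ are aligned. Every interval of length $(2m+1)D\sqrt d$ above $d^{3/4}$ contains an admissible point.

For the lower bounds, the case $h=1$ follows from $\mathrm{LT}\ge\mathrm{BT}-O(1)$. If $h<1$, take an admissible $R$ in such an interval starting at $\max\{h\lambda_1,d^{3/4}\}$. By the definition of $h$, we have $|\mathbf 1_-|^2\ge c_1n$ with $c_1=c_1(P)>0$. Lemma 5 keeps the losses above $2\varepsilon n$ until time
$$\mathrm{BT}\cdot\frac{\log(\lambda_1\lambda_+\lambda_-/R^2)}{\log\lambda_+}-O(1).$$
For large $d$, the fraction exceeds $1+(2\log(1/h)-\delta)/\log d$ if $h>0$, and exceeds $3/2-\delta$ if $h=0$.

For the upper bound, take $D=C/\varepsilon$ with $C$ large, and an admissible $R$ in such an interval ending at $h\lambda_1$. Then $\mathbf 1\in E_+$. At an unfinished time $t>s$, (16) gives $c\varepsilon n\le\langle\mathbf 1,\rho\rangle\le\sqrt n\,|\rho_+|$. By Lemma 4(b) and (4),
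$$\nu_k(t)\ge cF(s)[\rho]\ge c\varepsilon^2(R^2/\lambda_+)^s\ge gn,\qquad g=c_d\big(R^2/(\lambda_1\lambda_+)\big)^s.$$
By Lemma 6, the number of unfinished times after $s$ is at most
$$\frac{2ms\log(\lambda_1\lambda_+/R^2)}{\log(cd)}+O(\log\log n).$$
As $d$ grows, $\log(\lambda_1\lambda_+/R^2)$ tends to $2\log(1/h)$. This gives the upper bound. ∎

**Proof of Theorem 1.** By (1), $\lambda_1-|\lambda_2|\ge2\kappa d$. Let $\bar\lambda=\max\{|\lambda_2|,d^{3/4}\}$. Then $R=\bar\lambda+D\sqrt d$ is admissible, and $E_-$ is the second eigenspace. We have $(M-\lambda_1)\mathbf 1=(\lambda_2-\lambda_1)\mathbf 1_-$, and some entry on the left has magnitude at least $\kappa d/2$. So $|\mathbf 1_-|^2\ge c_1n$, where $c_1$, and hence $D$, depends only on $\kappa$.

Write $\approx$ and $\lesssim$ for comparisons of times up to an error of $Cd^{-1/4}\mathrm{BT}/\log d+o(\log n)$. For large $d$ this is less than the error allowed in the theorem.

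*Step 1: alignment lasts until about $\log n/\log\bar\lambda$.* Suppose times up to $t$ are aligned, and let $g_1\ge g_2$ be the eigenvalues of $G=G_k(t+1)$. By (4), (6) and Lemma 4,
$$g_1\le C_d\lambda_+^t/n,\qquad g_2\le C_d(R^2/\lambda_-)^t/n,\qquad G[\mathbf 1]\ge c\lambda_-^t.$$
The vector $(1+g_1)G^{1/2}\rho-G^{1/2}\mathbf 1$ has no component along the top eigenvector of $G$, and its norm is at most $g_1\sqrt{g_2n}$. Relative to $|G^{1/2}\mathbf 1|$, this is at most $C_d(R\lambda_+/\lambda_-)^t/n$. By induction, all times are aligned up to
$$s=\frac{\log n}{\log(R\lambda_+/\lambda_-)}-O(1)\approx\frac{\log n}{\log\bar\lambda}.$$

*Step 2: the lower bound.* Lemma 5 keeps the losses above $2\varepsilon n$ until a time $\approx2s-\mathrm{BT}$. This time exceeds $s$, because $s-\mathrm{BT}\ge c\,\mathrm{BT}/\log d$. If $\bar\lambda=|\lambda_2|$, then $2s-\mathrm{BT}\approx\Phi(\gamma)\mathrm{BT}$. Otherwise its ratio to $\mathrm{BT}$ is close to $5/3>\Lambda$ for large $d$. This proves the lower bound in both cases.

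*Step 3: the second wave begins.* For the upper bound we may assume $\Phi(\gamma)\le\Lambda$. Then $|\lambda_2|\ge\lambda_1^{4/5}$, so $R'=|\lambda_2|-D\sqrt d$ is admissible, with $E_+=E$. Let $f_1(t)\ge f_2(t)$ be the eigenvalues of $F(t)$. Lemma 4(a) and (b) give
$$f_1(s)\ge c\lambda_-^s/n,\qquad f_2(s)\ge c(R'^2/\lambda_+)^s/n.\tag{17}$$
Thus $\log\det F(s)\ge-Cd^{-1/4}\mathrm{BT}-O(1)$. By Lemma 6 there is $s'\ge s$, with $s'\approx s$, such that $f_1(t)f_2(t)\ge\log n$ for all $t\ge s'$.

*Step 4: the second wave grows at the full rate.* Suppose that $t\ge s'$, that $t+1$ is unfinished, and that $f_2(t)\le1/\log n$. Write $f_1,f_2$ for the eigenvalues at time $t$, and $u_1,u_2$ for corresponding orthonormal eigenvectors.

Consider any type at time $t$ or $t+1$. By (4), $cF(t)\le G\le CdF(t)$. So (3) gives
$$\langle\rho,u_1\rangle^2\le C\nu/f_1,\qquad\langle a,u_2\rangle^2\le Cdf_2\nu.\tag{18}$$
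Expanding $\nu=\langle\rho,a\rangle$ in this basis yields $\nu\le Cn(1/f_1+df_2)\le C_dnf_2$. By (16), also $\nu\ge c\varepsilon^2nf_2$. So all these values of $\nu$ are of order $nf_2$.

Let $\rho',a'$ belong to type $k$ at time $t+1$, and let $\rho,a,\nu$ belong to type $l$ at time $t$. Since $\rho'-\rho=a-a'$, (18) gives
$$\begin{aligned}|\langle\rho',a\rangle-\nu|&\le|\langle\rho'-\rho,u_1\rangle\langle a,u_1\rangle|+|\langle a-a',u_2\rangle\langle a,u_2\rangle|\\&\le C_d\,nf_2\big((f_1f_2)^{-1/2}+f_2\big)=o(\nu).\end{aligned}$$
Hence $\langle\rho',v_l(t)\rangle^2=(1+o(1))\nu_l(t)$. By Proposition 1,
$$\nu_k(t+1)=G_k(t+1)[\rho']\ge(1-C\omega)\sum_lM_{kl}\nu_l(t).$$
The hypotheses of this step also hold at all times between $s'$ and $t$. Iterating gives $n\ge\nu_k(t+1)\ge c\varepsilon^2\lambda_-^{t+1-s'}nf_2(s)$. By (17),
$$t-s'\le\frac{\log(1/f_2(s))}{\log\lambda_-}+O(1)\lesssim s-\mathrm{BT}.$$

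*Step 5: completion.* By a time $\lesssim2s-\mathrm{BT}$, therefore, either learning has finished or $f_2>1/\log n$. In the second case, (4) and (16) give $\nu_k\ge c\varepsilon^2n/\log n$ at all later unfinished times. By Lemma 6 there are only $O(\log\log n)$ such times. So learning finishes by a time $\lesssim2s-\mathrm{BT}\approx\Phi(\gamma)\mathrm{BT}$. ∎

**Proof of Corollary 1.** The averaging matrix $(A_{ij}/\deg i)$ preserves $E$ and $E^\perp$. It acts as $Q$ on $E$, and on $\mathcal G$ it has norm at most $C\omega$ on $E^\perp$. So the magnitude of its second eigenvalue is within $C\omega$ of $1-x/x_0$.

The eigenvalues of $M(x)/d$ are
$$\frac{p_1+p_2}{2}-x\pm\sqrt{\Big(\frac{p_1-p_2}{2}\Big)^2+x^2}.$$
Both $\lambda_1$ and $h=\lambda_2/\lambda_1$ strictly decrease on $(0,x_0]$, and $h=0$ at $x_0$. Thus $\mathrm{BT}$ increases with $x$. By Theorem 1, for large $d$ the ratio $\mathrm{LT}/\mathrm{BT}$ at $x'$ exceeds that at $x$ by at least a positive constant times $1/\log d$. Both claims about learning time follow. ∎
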